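# The Approximation Factor of Tree-Based Greedy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based compression maximizes a submodular function on machines of fixed capacity: shuffle the data, let each machine keep $k$ greedily chosen items, and repeat. Its known guarantee after $r$ rounds is of order $1/r$, yet in experiments it loses almost nothing. We ask what depth really costs, and show that the worst-case approximation factor is $(1+o(1))\ln r/r$. The guarantee holds for every capacity of at least $2k$, and we give matching instances for every integer ratio $b\ge2$ of capacity to $k$. The logarithm requires both the greedy rule and the cardinality constraint. Under a partition matroid, or if every machine solves its subproblem *exactly*, the factor drops to $O(1/r)$.

## 1. Introduction

Selecting a small representative part of a data set, as in exemplar-based clustering or active set selection, often amounts to maximizing a submodular function over sets of $k$ items. When no machine can hold more than $\mu$ items, there is a simple way to proceed. One distributes the items at random, keeps the $k$ items that GREEDY selects on each machine, and repeats until the survivors fit on a single machine. Lucic et al. (2016) introduced this scheme as *tree-based compression*. It never broadcasts a solution, and capacity $2k$ suffices for data of any size.

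Their analysis charges each of the $r$ rounds the value of one local solution, which yields a factor of order $1/r$. In their experiments, the error relative to centralized GREEDY stays below one percent. This leaves a basic question: does repeated greedy compression actually deteriorate with depth, and if so, how fast?

**Our contribution.** We determine the rate, including its leading constant. The worst-case factor is $(1+o(1))\ln r/r$, uniformly over the integer ratios $\mu/k\ge2$. The known guarantee can therefore be improved by an unbounded factor, but not to a constant. We also show that the order $1/r$ is correct in the two more general settings of Lucic et al., namely $\beta$-nice compression algorithms and hereditary constraints. In particular, replacing GREEDY by an exact solver makes the worst case *worse* by a factor of $\Omega(\log r)$.

## 2. Background and Related Work

Let $f$ be a non-negative monotone submodular function on a ground set $V$ of size $n$. We write $f(U\mid W)=f(U\cup W)-f(W)$ and call $f(x\mid W)$ the *gain* of $x$. We assume $f(\emptyset)=0$, since adding a constant only improves approximation factors. Let OPT be a best set of at most $k$ items. GREEDY adds an item of largest gain $k$ times, or until none is left, and breaks ties by a fixed order. On one machine it achieves $1-1/e$ (Nemhauser et al., 1978).

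The two-round scheme is due to Mirzasoleiman et al. (2013). Barbosa et al. (2015) and Mirrokni & Zadimoghaddam (2015) proved constant factors for it under random partitioning. The latter call an algorithm $\mathcal A$ *$\beta$-nice* if every $x\in T\setminus\mathcal A(T)$ satisfies $\mathcal A(T\setminus\{x\})=\mathcal A(T)$ and $f(x\mid\mathcal A(T))\le\beta f(\mathcal A(T))/k$.

The closest work is that of Lucic et al. (2016). For $r$ rounds they obtain $1/(r(1+\beta))$ with any $\beta$-nice algorithm. With GREEDY they obtain $\alpha/r$ under any hereditary constraint, where $\alpha$ is the centralized factor. Gopal et al. (2025) study a variant that shuffles only once, and prove $\alpha b/(m+b)$ for $m$ leaves and branching factor $b$. The multi-round lower bounds of Assadi & Khanna (2018) concern adversarial partitions. We know of no earlier guarantee of order better than $1/r$ for tree-based compression, nor of instances on which its factor tends to zero.

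Constant factors are attainable by algorithms that repeatedly test the data against a shared partial solution (Kumar et al., 2013; Barbosa et al., 2016; Liu & Vondrák, 2019). Their stated capacities grow with $n$. Our subject is the scheme without such feedback.

| COMPRESSION | CONSTRAINT | LUCIC ET AL. | OUR GUARANTEE | OUR HARD INSTANCES |
|---|---|---|---|---|
| GREEDY | cardinality | $(1-1/e)/r$ | $(\ln r-O(\ln\ln r))/r$ | $(\ln r+O(1))/r$ |
| EXACT (1-nice) | cardinality | $1/(2r)$ | – | $O(1/r)$ |
| GREEDY | partition matroid | $1/(2r)$ | – | $O(1/r)$ |

*Table 1.* Approximation factors of tree-based compression with $r$ rounds.

## 3. A Tight Analysis of the Multi-Round Framework

**Framework.** Algorithm 1 restates the scheme of Lucic et al., including their balanced partitioning. We fill unused locations with dummy items, whose gain is always zero, so that every machine forwards exactly $k$ items.

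**Algorithm 1** TREE-BASED COMPRESSION

1. **Input:** Set $V$, integer $k$, capacity $\mu\ge2k$. Start with $A_0\leftarrow V$ and $t\leftarrow0$.
2. $m_t\leftarrow\lceil|A_t|/\mu\rceil$ and $c_t\leftarrow\lceil|A_t|/m_t\rceil$.
3. Pad $A_t$ to $m_tc_t$ items, order them uniformly at random, and cut them into blocks $T^t_1,\dots,T^t_{m_t}$ of size $c_t$.
4. $S^t_i\leftarrow\text{GREEDY}(T^t_i)$ for all $i$, and $A_{t+1}\leftarrow\bigcup_iS^t_i$.
5. **If** $m_t>1$, increment $t$ and go to line 2.
6. **Return** the best set $S$ among all the $S^t_i$.

The numbers $m_t$ and the number of rounds $r$ are deterministic. If $\mu/k$ is an integer and $n\ge\mu$, then $r=\lceil\log_{\mu/k}(n/\mu)\rceil+1$. Since $m_{t+1}=\lceil km_t/\mu\rceil$, for $t\le r-2$ we have
$$c_t\ge k,\qquad m_t\ge2m_{t+1}-1,\qquad \tfrac32m_{t+1}\le m_t\le\tfrac\mu km_{t+1}.\tag1$$

**Problem definition.** For an integer $b\ge2$, let $\rho_b(r)$ be the infimum of $\mathbb E[f(S)]/f(\text{OPT})$ over all instances with $\mu=bk$ that take $r$ rounds. Theorems 3.1 and 4.1 show that, uniformly in $b$,
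$$\rho_b(r)=(1+o(1))\frac{\ln r}{r}.$$

### 3.1. Approximation Factor for Cardinality Constraints

All constants hidden by $O(\cdot)$ are absolute.

**Theorem 3.1.** *Let $f$ be non-negative, monotone and submodular, and let $\mu\ge2k$. If Algorithm 1 takes $r\ge3$ rounds, then*
$$\mathbb E[f(S)]\ge\frac{\ln r-8\ln\ln r-O(1)}{r}\,f(\text{OPT}).$$

Intuitively, GREEDY cannot trade a valuable item for much cheaper ones in a single round. The value passes to items whose gains are typically smaller by only a constant factor. It takes about $\ln r$ rounds to sink below the gain of the $k$-th selected item, and until then it remains in the local solutions. The proof captures this by charging a round only $\tau$ for each item selected with gain above $\tau$.

We may assume that $r$ exceeds a large constant and that $f(\text{OPT})>0$. Put
$$\delta=1/\ln^2r,\qquad a=\max\{\mathbb E[f(S)],\,f(\text{OPT})/r\},\qquad\mathcal G=\{f(S)\le a/\delta\}.$$
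Markov's inequality gives $\Pr[\mathcal G]\ge1-\delta$. We write $\mathbb E_{\mathcal G}[X]$ for $\mathbb E[X\mathbb 1_{\mathcal G}]$. Relabeling the machines of a round affects neither $\mathcal G$ nor the later rounds, a fact we call *symmetry*.

The *prefix* $P_\tau(T)$ consists of the items that GREEDY selects from $T$ with gain greater than $\tau$. We abbreviate $P^{t,i}_\tau=P_\tau(T^t_i)$. Clearly $\tau|P_\tau(T)|\le f(P_\tau(T))$, strictly so for a nonempty prefix. Prefixes have two further properties.

(A) If $f(\text{GREEDY}(T))\le k\tau$, then $|P_\tau(T)|<k$, and hence $f(x\mid P_\tau(T))\le\tau$ for all $x\in T$.

(B) If $x\in T\setminus P_\tau(T)$, then $P_\tau(T\setminus\{x\})=P_\tau(T)$.

Define the charges $\kappa_t(\tau)=\tau\,\mathbb E|P^{t,1}_\tau|$ and $\kappa(\tau)=\sum_t\kappa_t(\tau)$. Since $\int_0^\infty|P_\tau(T)|\,d\tau=f(\text{GREEDY}(T))$, we have $\int_0^\infty\kappa(\tau)\,d\tau/\tau\le ra$. Every interval $[u,v]$ with $0<u<v$ therefore contains a $\tau$ with
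$$\kappa(\tau)\le\frac{ra}{\ln(v/u)}.\tag2$$

We need three lemmas, which are proved in Appendices A–C. The first bounds the value lost over the whole run. It adapts Lemma 2.4 of Mirrokni & Zadimoghaddam (2015) and Lemma 3.4 of Lucic et al. (2016).

**Lemma 3.2.** *Fix $W\subseteq V$, a threshold $\sigma\ge\delta ra/k$, and integers $0\le D_t\le m_t-2$ for $t\le r-2$. Let $g=f(\cdot\mid W)$ and $Y_t=\bigcup_{i\le D_t}P^{t,i}_\sigma$. Then every $C\subseteq V$ satisfies*
$$(1-\delta)\big(g(C)-\sigma|C|\big)\le\frac{3a}{\delta^2}+\sum_{t=0}^{r-2}\Big(D_t\kappa_t(\sigma)+2\,\mathbb E\big[g(P^{t,D_t+1}_\sigma\mid Y_t)\big]\Big).$$

The second disposes of extremely large gains.

**Lemma 3.3.** *There is a set $Q\subseteq V$ such that $f(Q)=O(\delta ra)$ and $f(x\mid Q)\le\Lambda:=2e^{\delta r}ra/k$ for all $x\in V$.*

The third says that one machine per round makes almost the entire ground set redundant. Kumar et al. (2013) achieve this effect by explicit pruning. Here it occurs although most items never meet those machines.

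**Lemma 3.4.** *Let $\tau\ge a/(\delta^2k)$ and $q=r-\lceil\delta r\rceil$. For $0\le t\le q$ put*
$$W_t=\bigcup_{t\le s<q}P^{s,1}_\tau,\qquad X_t=\{x\in A_t:f(x\mid W_t)>\tau\}.$$
*Then $\mathbb E_{\mathcal G}|X_t|\le e^{4\delta r}km_{q-1}$.*

**Proof of Theorem 3.1** Let $\sigma=\delta ra/k$. By (2), some $\tau\in[a/(\delta^2k),\delta\sigma]$ has $\kappa(\tau)\le ra/\ln(\delta^4r)$. Take $Q$, $W_t$ and $X_t$ from the lemmas. By monotonicity,
$$f(\text{OPT})\le f(Q)+f(W_0\mid Q)+f(\text{OPT}\mid Q\cup W_0).\tag3$$
Call round $t$ *early* if $t\le q-1-20\delta r$. All but $O(\delta r)$ rounds are early. For an early round, (1) gives $m_t\ge e^{8\delta r}m_{q-1}$. Hence, for every $s\le q$,
$$\Lambda\,\mathbb E_{\mathcal G}|X_s|/m_t\le2rae^{-3\delta r}\le\delta a.\tag4$$

The second term of (3) equals $\sum_{t<q}f(P^{t,1}_\tau\mid Q\cup W_{t+1})$. Each summand is at most $f(S)$. As $P^{t,1}_\tau\subseteq A_{t+1}$, it is also at most $\tau|P^{t,1}_\tau|+\Lambda|S^t_1\cap X_{t+1}|$. Symmetry gives $\mathbb E_{\mathcal G}|S^t_1\cap X_{t+1}|=\mathbb E_{\mathcal G}|X_{t+1}|/m_t$. Using (4) in the early rounds and the bound $f(S)$ in the others, we obtain
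$$\mathbb E_{\mathcal G}[f(W_0\mid Q)]\le\kappa(\tau)+O(\delta ra).$$

For the third term, fix the outcome of the run and put $g=f(\cdot\mid Q\cup W_0)$. Consider a second, independent run, with prefixes $\tilde P$. We have $g(x)\le\tau$ outside $X_0$ and $g(x)\le\Lambda$ on $X_0$. A given item is on the first machine in round $t$ with probability at most $1/m_t$. Also $\tau\,\mathbb E|\tilde P^{t,1}_\sigma|\le\tau a/\sigma\le\delta a$. In expectation over the second run, therefore,
$$\mathbb E[g(\tilde P^{t,1}_\sigma)]\le\min\{a,\ \delta a+\Lambda|X_0|/m_t\}.$$
Apply Lemma 3.2 to the second run, with $C=\text{OPT}$ and all $D_t=0$. Since $\sigma k=\delta ra$,
$$g(\text{OPT})\le O(\delta ra)+4\sum_{t\text{ early}}\Lambda|X_0|/m_t.$$
By (4), applying $\mathbb E_{\mathcal G}$ over the first run to the right-hand side gives $O(\delta ra)$. Hence (3) yields
$$(1-\delta)f(\text{OPT})\le\frac{ra}{\ln r-8\ln\ln r}+O\Big(\frac{ra}{\ln^2r}\Big).$$
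This is the claimed bound with $a$ in place of $\mathbb E[f(S)]$. For large $r$ it implies $a>f(\text{OPT})/r$, so that $a=\mathbb E[f(S)]$. □

## 4. Hard Instances

In this section $\mu=bk$ for an integer $b\ge2$, and $n=kb^r$. Thus $m_t=b^{r-1-t}$ and there are no dummies. Put $\varepsilon=1/(100r^2)$.

Suppose that $U\subseteq A_t$ is determined before round $t$ and that $|U|/m_t\le2K$. Bernstein's inequality, which remains valid for sampling without replacement (Hoeffding, 1963), gives
$$\Pr\Big[\big|\,|U\cap T^t_i|-|U|/m_t\,\big|>\varepsilon K\Big]\le2e^{-\varepsilon^2K/5}.$$
To bound the count of a larger set from below, we pass to a subset. Each proof uses this inequality for $O(r^2)$ sets on each of fewer than $b^r$ machines. It always does so with $K\ge N/r$, where $N=\Theta(r^6\ln b)$ is a multiple of $10r$. If the constant in $N$ is large enough, then with probability at least $1-1/r$ no such deviation occurs. We assume this event, at the price of adding $1/r$ to the factor.

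A *class with quota $K$, due in round $s$*, is a set of $1.1Km_s$ items. If the class is intact in round $t\le s$, each machine receives at most
$$(1.1\cdot2^{t-s}+\varepsilon)K\tag5$$
of its items, and at least $K$ when $t=s$.

### 4.1. Greedy under a Cardinality Constraint

**Theorem 4.1.** *For all integers $b,r\ge2$ there is an $r$-round instance with $\mu=bk$ and $k=O(r^7\ln b)$ on which, under any tie-breaking rule,*
$$\mathbb E[f(S)]\le\frac{\ln r+265}{r}\,f(\text{OPT}).$$

Here $k$ is polylogarithmic in $n$. Some growth is necessary, because the factor is always at least $1/k$.

The instance is a stationary version of the classical tight example for GREEDY. In each round a new generation of items displaces the previous one, and spreads its value over more items. Two auxiliary devices keep a generation alive until it is due.

**Items.** For $0\le s<r$, the following disjoint classes are due in round $s$:

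- *levels* $V_{s,0},\dots,V_{s,r}$, each with quota $N$;
- a class $M_s$ with quota $N_1=12(r+1)N$;
- a *clock* $L_s$ with quota $N_0=N/r$.

For other indices $s$ these sets are empty. Put $V_s=\bigcup_jV_{s,j}$, $G_s=V_s\cup M_s$ and $Z_u=V_u\cup M_{u+1}\cup M_{u+2}$. Let $k=128(r+1)N$. The classes contain fewer than $km_0/4$ items in total. The remaining items form the set $F$ of *fillers*.

**A harmonic flow.** Let $w_0=1$, $w_j=1/j$ for $j\ge1$, and $\theta=w_{r+1}$. Place mass $1$ on each pair $(s,0)$, and mass $w_j$ on $(0,j)$ for $1\le j\le r$. The mass moves as a Markov chain. From $(s,i)$ it moves to $(s+1,j)$ with probability $(w_j-w_{j+1})/w_i$, for $i\le j\le r$, and stops with the remaining probability $\theta/w_i$. All mass stops at $s=r-1$.

Since $w_0=w_1$ and $(j+1)(w_j-w_{j+1})=w_j$ for $j\ge1$, exactly mass $w_j$ passes through each pair $(s,j)$. The level never decreases along a path. For a complete path $\gamma$, let $\nu(\gamma)$ be its mass and $V_\gamma$ the union of the classes that it visits.

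**Objective function.** With $\eta_s=1/(k(s+1))$, let $f=f_1+f_2+f_3$, where
$$\begin{aligned}
f_1(U)&=\sum_\gamma\nu(\gamma)\min\{N,|U\cap V_\gamma|\},\\
f_2(U)&=\theta\sum_{u=-2}^{r-1}\min\{N_1,|U\cap Z_u|\}+(\theta+\eta_r)|U\cap F|,\\
f_3(U)&=\sum_{s=0}^{r-1}\Big(2\min\{N_0,|U\cap L_s|\}+\eta_s\min\{kN_0,\ |U\cap G_s|+k|U\cap L_{s+1}|\}\Big).
\end{aligned}$$
Every term is monotone and submodular. Taking $N$ items from each $V_{s,0}$ shows that $f(\text{OPT})\ge rN$.

**Proof of Theorem 4.1** We prove by induction that $A_t$ has three properties:

- it contains $G_s$ and $L_s$ for all $s\ge t$;
- it is disjoint from $G_s$ for all $s\le t-2$;
- at least three quarters of its items are fillers.

They hold for $t=0$. Assume them for $t$, and consider one machine.

By (5), the machine holds fewer than $29(r+1)N$ items of $\bigcup_{s\ge t}G_s$. For $u\ge t$ it holds at most $(1.1+\varepsilon)(r+1)N+(0.825+2\varepsilon)N_1<N_1$ items of $Z_u$, so the term of $Z_u$ never saturates. It also holds at least $k$ fillers, so GREEDY never selects an item of gain at most $\theta$. The selection proceeds in three phases.

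*Clocks.* A clock item has gain at least $2$ until $N_0$ items of its class have been selected, and gain zero afterwards. All other gains are below $2$. GREEDY therefore begins with at most $rN_0=N$ clock items. These include $N_0$ items of $L_t$. For $s>t$ they include all available items of $L_s$, which are fewer than $N_0$. From now on, $f_3$ adds exactly $\eta_s$ to gains in $G_s$ for $s\ge t$, and nothing to gains in $G_{t-1}$.

*Levels.* Let $j$ be the first level for which fewer than $N$ items of $V_{t,j}$ have been selected. We claim that, as long as $j$ exists, every selected non-clock item lies in $V_t$ or in some $V_{s,i}$ with $s>t$ and $i<j$.

Suppose this holds so far. Paths through $(t,j)$ then meet no selected item outside $V_{t,j}$, so the remaining items of $V_{t,j}$ have gain $w_j+\theta+\eta_t$. Every item that would violate the claim has a strictly smaller gain.

- In $V_{s,i}$ with $s>t$ and $i\ge j$, gains are at most $w_j+\theta+\eta_s$.
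- In $F$ and in every $M_s$, gains are at most $2\theta+\eta_t$.
- In $V_{t-1,i}$, gains are at most $w_j+\theta$. Indeed, the paths that continue from $(t-1,i)$ to a level below $j$ are saturated, and the other paths through $(t-1,i)$ have mass $\min\{w_i,w_j\}$.

This proves the claim. Once all levels are filled, $f_1$ adds at most $\theta$ to gains in $V_{t-1}$.

*Removal.* Items of $M_t$ now have gain $2\theta+\eta_t$. This exceeds every gain in $G_{t-1}\cup M_{t+1}\cup F$, and continues to do so until $N_1$ items of $M_t$ have been selected. At that point the terms of $Z_{t-1}$ and $Z_{t-2}$ are saturated. All gains in $G_{t-1}$ are then at most $\theta$, so no item of $G_{t-1}$ is ever selected.

In total, fewer than $30(r+1)N<k/4$ non-fillers can be selected, so all phases finish within the $k$ steps. Each item of $G_s$ with $s>t$ lies in some $Z_u$ with $u\ge t$. Its gain thus stays at least $\theta+\eta_s>\theta+\eta_r$, and it is selected before any filler. This completes the induction.

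It remains to bound the value of the machine's solution. Paths through generation $t$ contribute at most $N\sum_{j=0}^rw_j\le(\ln r+2)N$ to $f_1$. Any other path with a selected item starts at some $(u,0)$ with $u>t$. By (5), such a path contains at most $(2.2\cdot2^{t-u}+r\varepsilon)N$ selected items. Summing over $u$, these paths contribute at most $3N$. Finally, $f_2\le2\theta k=256N$ and $f_3\le3N$.

Every local solution therefore has value at most $(\ln r+264)N$. Dividing by $rN$ and adding the failure probability proves the theorem. □

### 4.2. Exact Compression

Let EXACT return a best $k$-subset of its input, breaking ties by a fixed order on sets. It is 1-nice. Its output does not depend on unselected items, and every set of $k+1$ items has a $k$-subset with at least a fraction $k/(k+1)$ of its value.

**Theorem 4.2.** *For every integer $b\ge2$ and all large $r$, there is an $r$-round instance with $\mu=bk$ on which Algorithm 1, with EXACT in place of GREEDY, has approximation factor $O(1/r)$.*

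**Proof** Let $\ell=\lfloor r/2\rfloor$ and $k=10N$. For $0\le s<\ell$, take disjoint sets $O_s$, $M_s$ and $F_s$. Here $|O_s|=N/r$, and $M_s$ is a class with quota $N$ due in round $s$. The sizes of the $F_s$ are chosen so that $R_s=\bigcup_{u\ge s}(M_u\cup F_u)$ has $1.5km_s$ items. Put $R_\ell=\emptyset$. All other items have value zero.

With $x_s=\min\{N,|U\cap M_s|\}$ and $y_s=|U\cap O_s|/|O_s|$, define
$$f(U)=\sum_{s<\ell}\Big[\big(1+\tfrac{2s}r\big)|U\cap F_s|+\tfrac{2s+1}r\,x_s+N-(N-x_s)(1-y_s)\Big].$$
A product of non-negative non-increasing supermodular functions is again such a function. Hence $f$ is monotone and submodular. The set $\bigcup_sO_s$ is feasible and has value $\ell N$.

Let $t<\ell$. Suppose that $A_t$ contains $R_t$ and all $O_s$ with $s\ge t$, but no item of an earlier $O_s$. Then each machine holds

- less than a fraction $1/r$ of each $O_s$, because $m_t\ge2^{r/2}$;
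- at least $1.4k$ items of $R_t$ and at most $0.76k$ items of $R_{t+1}$;
- between $N$ and $1.2N$ items of $M_t$, and at most $0.6N$ items of each later $M_s$.

Fix the part of an optimal local solution that lies in $\bigcup_sO_s$. It has at most $0.01k$ items. Given this part, each of the first $N$ items of $M_s$ is worth $1+(2s+1)/r-y_s$, which lies strictly between the weights of $F_s$ and $F_{s+1}$. The rest of the solution therefore consists of all available items of $R_{t+1}$, exactly $N$ items of $M_t$, and some but not all available items of $F_t$.

Since $x_t=N$, a selected item of $O_t$ could be profitably exchanged for one of $F_t$. An unselected item of $O_s$ with $s>t$ would have gain at least $0.4r>2$, and could profitably replace one of $F_t$. Neither can exist, so the hypothesis holds for $t+1$.

From round $\ell$ on, no item of any $O_s$ remains. Every local solution thus has value at most $2k+N=21N$, and the factor is at most $21/\ell+1/r$. □

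### 4.3. Hereditary Constraints

Under a matroid of rank $k$, GREEDY adds a feasible item of largest gain for as long as one exists.

**Theorem 4.3.** *For every integer $b\ge2$ and all large $r$, there is an $r$-round instance with a partition matroid of rank $k$ and $\mu=bk$ on which Algorithm 1 has approximation factor $O(1/r)$.*

**Proof** Take $\ell=\lfloor r/2\rfloor$ parts of equal size and allow $N$ items from each, so that $k=\ell N$. For $0\le s<\ell$, part $s$ contains a set $O_s$ of $N$ items and a disjoint class $B_s$ with quota $N$ due in round $s$. Let
$$f(U)=\sum_s|U\cap O_s|+2\min\Big\{3N,\sum_s|U\cap B_s|\Big\}+\sum_s\frac s{r^2}|U\cap B_s|.$$
Then $f(\text{OPT})\ge\ell N$. By induction, in every round each machine receives at least $N$ items of each part and forwards exactly $N$.

Let $t<\ell$, and suppose that $O_s$ and $B_s$ are intact for $s\ge t$. GREEDY first takes all available items of $B_s$ for $s>t$, which are at most $0.6N$ per part and $1.2N$ in total. It then fills part $t$ with $B_t$, which eliminates $O_t$. Each later part has room for the at most $N/r$ available items of $O_s$, and these are selected before its worthless items. So the hypothesis holds for $t+1$.

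Every local solution thus has value at most $\ell N/r+6N+\ell k/r^2\le7N$, and the factor is at most $7/\ell+1/r$. □

## 5. Conclusion

Repeated greedy compression does deteriorate with depth, at the rate $(1+o(1))\ln r/r$. To first order, capacity affects this worst case only through the number of rounds. GREEDY is also more than a cheap substitute for exact optimization here, since the order of its selections slows the loss of value. Our bounds are asymptotic, and for small $r$ the earlier guarantee remains the stronger one. The additive gap of $O(\ln\ln r)$ in $r\rho_b(r)$ remains open.

## A. Detailed Analysis of Lemma 3.2

Let $\Phi_t=\max_{C\subseteq A_t}(g(C)-\sigma|C|)\ge0$. Since $k\sigma\ge a/\delta$, property (A) applies to every machine on the event $\mathcal G$. In particular, $\Phi_{r-1}\le g(P^{r-1,1}_\sigma)\le f(S)$ on $\mathcal G$.

Fix $t\le r-2$. Condition on the earlier rounds, let $C$ attain $\Phi_t$, and then condition also on the first $D_t$ machines. Put $g'=g(\cdot\mid Y_t)$. Order $C$, and let $C_x$ be the set of predecessors of $x$. Define
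$$h(x,P)=g'(x\mid C_x)-g'(x\mid C_x\cup P)\ge0.$$
Telescoping gives
$$\sum_{x\in C}h(x,P)=g'(C)+g'(P)-g'(C\cup P)\le g'(P).\tag6$$

Let $P^x$ be the $\sigma$-prefix of the machine holding $x$, and let $L=\{x\in C:x\notin P^x\}$. The set $C'=(C\setminus L)\cup Y_t$ lies in $A_{t+1}$. By monotonicity and submodularity, $g(C)-g(C')\le\sum_{x\in L}g'(x\mid C_x)$. On $\mathcal G$, property (A) bounds each summand by $\sigma+h(x,P^x)$. Let $\chi(P)$ be the indicator of $f(P)\le a/\delta$. As $|C'|\le|C|-|L|+|Y_t|$, we get
$$(\Phi_t-\Phi_{t+1})\mathbb 1_{\mathcal G}\le\sigma|Y_t|+\sum_{x\in L}h(x,P^x)\chi(P^x).\tag7$$

Items on the first $D_t$ machines contribute zero to this sum, because their prefixes lie in $Y_t$. Let $R$ be the set of items on the other machines, so that $|R|\ge2c_t$. Let $T'$ be a uniform $(c_t-1)$-subset of $R$, and put $P'=P_\sigma(T')$.

The other items on the machine of $x\in R$ are distributed as $T'$ conditioned on $x\notin T'$, an event of probability at least $1/2$. If $x\in L$, their prefix equals $P^x$ by (B). By (6), the sum in (7) therefore has expectation at most $2\,\mathbb E[g'(P')\chi(P')]$.

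We may generate $T'$ by deleting a random item from machine $D_t+1$. By (B), $P'=P^{t,D_t+1}_\sigma$ unless the deleted item lies in that prefix. Without the conditioning, this exception has probability at most $a/(\sigma c_t)\le1/(\delta r)$. Moreover, $g'(P')\chi(P')\le a/\delta$ always. Thus
$$\mathbb E_{\mathcal G}[\Phi_t-\Phi_{t+1}]\le D_t\kappa_t(\sigma)+2\,\mathbb E\big[g(P^{t,D_t+1}_\sigma\mid Y_t)\big]+\frac{2a}{\delta^2r}.$$
Summing over $t$ and using $\mathbb E_{\mathcal G}[\Phi_{r-1}]\le a$ proves the lemma. □

## B. Detailed Analysis of Lemma 3.3

By (2), some $\sigma\in[ra/k,\,e^{\delta r}ra/k]$ has $\kappa(\sigma)\le a/\delta$. Since $k\sigma\ge f(\text{OPT})$, property (A) holds on every machine in every outcome. Let $\phi_t(d)=\mathbb E[f(\bigcup_{i\le d}P^{t,i}_\sigma)]$. We first show that
$$\tfrac58\,\phi_t(2d)\le\phi_{t+1}(d)+3d\,\kappa_t(\sigma)\qquad\text{whenever }m_{t+1}\ge100d.\tag8$$
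The argument uses the recurrence familiar from random greedy selection (Buchbinder et al., 2014).

Condition on the rounds up to $t$, and let $B$ be the union of all $\sigma$-prefixes of round $t$. Let $y$ be the expected value of the union of $2d$ of these prefixes, chosen uniformly without replacement. This union contains each item of $B$ with probability $2d/m_t$. Hence every set $U$ satisfies
$$y-f(U)\le\frac{2d}{m_t}\sum_{x\in B}f(x\mid U).$$

Round $t+1$ orders $n'=m_{t+1}c_{t+1}\ge m_t$ items at random. Let $U_j$ consist of the items of $B$ among the first $j$. With $\lambda=m_t/(2dn')\le1/2$, the conditional expectation of $f(U_{j+1})-f(U_j)$ is at least $\lambda(y-f(U_j))$. Therefore $\mathbb E[f(U_j)]\ge(1-e^{-\lambda j})y$.

Take $j=\min\{\lceil1/\lambda\rceil,dc_{t+1}\}$. By (1),
$$\lambda j\ge\min\{1,\ m_t/(2m_{t+1})\}\ge0.995,$$
so $\mathbb E[f(U_j)]\ge5y/8$. On the other hand, $U_j$ lies on the first $d$ machines, so (A) gives $f(U_j)\le f(\bigcup_{i\le d}P^{t+1,i}_\sigma)+\sigma|U_j|$. Finally, $\mathbb E|U_j|=j|B|/n'\le3d|B|/m_t$. Removing the conditioning proves (8).

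Let $J=\lceil\log_{5/4}(1/\delta)\rceil$ and $D=2^J=O(\delta^{-4})$. Set $D_t=D$ if $t+J\le r-1$ and $m_{t+J}\ge100D$. Set $D_t=0$ in the other rounds, of which there are $O(\ln\ln r)$ by (1).

Inequality (8) can be written as $\phi_t(2d)/(2d)\le\frac45\big(\phi_{t+1}(d)/d+3\kappa_t(\sigma)\big)$. By symmetry and submodularity, $\phi_t$ is concave. So when $D_t=D$, iterating $J$ times and using $\phi_{t+J}(1)\le a$ gives
$$\mathbb E[f(P^{t,D+1}_\sigma\mid Y_t)]\le\frac{\phi_t(D)}D\le\delta a+3\sum_{s=t}^{t+J-1}\kappa_s(\sigma).$$
When $D_t=0$, the corresponding term is at most $a$. Lemma 3.2 with $W=\emptyset$ now shows that every $C\subseteq V$ satisfies
$$f(C)-\sigma|C|\le O\big(\delta ra+(D+J)a/\delta+a/\delta^2\big)=O(\delta ra).$$

Let $Q$ maximize $f(C)-2\sigma|C|$. Then $f(x\mid Q)\le2\sigma\le\Lambda$ for all $x$. Also $\sigma|Q|\le f(Q)/2$, so the last display gives $f(Q)=O(\delta ra)$. □

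## C. Detailed Analysis of Lemma 3.4

Write $\xi_t=\mathbb E_{\mathcal G}|X_t|$, so that $\xi_q\le km_{q-1}$. We bound $\xi_t$ in terms of $\xi_{t+1}$. The difficulty is that $W_{t+1}$ depends on the partition in round $t$. We combine deferred decisions, as in Korula & Pál (2009), with a union bound over possible solutions, as in Kumar et al. (2013).

Fix $t<q$ and condition on the earlier rounds. Let $m=m_t$ and $d=\lfloor\delta m\rfloor$. By (1), $m\ge(3/2)^{\delta r}\ge1/\delta$, so $d\ge\delta m/2$.

**Exposing the partition.** We expose machines $i=1,\dots,d$ in turn. Let $R_i$ be the set of items not on machines $1,\dots,i-1$. Start with $P=\emptyset$ and with all of $R_i$ unprobed. While $|P|<\delta k$ and some unprobed item has $f(x\mid P)>\tau$, *probe* the one that GREEDY prefers: reveal whether it is on machine $i$, and if so add it to $P$. Afterwards, reveal the rest of machine $i$.

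Given the history, each probe succeeds with probability at least
$$\frac{c_t-|P|}{mc_t}\ge p:=\frac{1-\delta}m.$$
The successful probes are the first selections of GREEDY on that machine. On $\mathcal G$ we have $|P^{t,i}_\tau|<a/(\delta\tau)\le\delta k$. In that case the procedure ends with $P=P^{t,i}_\tau$, having probed every $x\in R_i$ with $f(x\mid P^{t,i}_\tau)>\tau$.

**A uniform bound.** For a fixed set $H$, let $u_H$ count the probes of items of $H$ over all $d$ machines, and let $v_H$ count the successful ones. Since $e^{-\delta/(1-\delta)}\le1-\delta$ and $e^{\delta p}(1-\delta p)\le1$, conditioning on one probe at a time gives
$$\mathbb E\exp\Big(\delta\Big(pu_H-\frac{v_H}{1-\delta}\Big)\Big)\le1.$$

Let $\mathcal H$ consist of the empty set and all sets $\{x\in A_t:f(x\mid U)>\tau\}$ with $U\subseteq A_t$ and $|U|\le rk$. Put $b=\mu/k$ and $n'=mc_t$, so that $n'\le kb^r$ by (1). The number of such $U$ is at most $(n'/k)^{rk}(1+k/n')^{n'}\le e^kb^{r^2k}$. Since $m_{r-2}\ge2$, we have $m_{q-1}\ge m_{r-3}>b$, and hence $\ln|\mathcal H|\le2r^2km_{q-1}$. Summing the exponential bound over $\mathcal H$ and applying Jensen's inequality yields
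$$\mathbb E\max_{H\in\mathcal H}\Big(pu_H-\frac{v_H}{1-\delta}\Big)\le\frac{2r^2km_{q-1}}\delta.\tag9$$
We now remove the conditioning.

**The recursion.** Choose $H=\{x\in A_t:f(x\mid W_{t+1})>\tau\}$ on $\mathcal G$, and $H=\emptyset$ otherwise. This set belongs to $\mathcal H$, and it is unchanged by relabeling the machines of round $t$. On $\mathcal G$ we have $H\cap A_{t+1}=X_{t+1}$, so symmetry gives
$$\mathbb E[v_H]\le\sum_{i\le d}\mathbb E|H\cap S^t_i|=\frac dm\,\xi_{t+1}.$$

Let $H_i=\{x\in H:f(x\mid P^{t,i}_\tau)>\tau\}$. By (A), $H_i$ is disjoint from $T^t_i$. By submodularity, $X_t\subseteq H_1$ on $\mathcal G$. Using symmetry again,
$$\mathbb E[u_H]\ge\sum_{i\le d}\mathbb E|H_i\cap R_i|=\sum_{i\le d}\frac{m-i}{m-1}\,\mathbb E|H_1|\ge d(1-\delta)\,\xi_t.$$
Substituting both estimates into (9) and using $m/d\le2/\delta$, we obtain
$$\xi_t\le(1-\delta)^{-3}\big(\xi_{t+1}+4r^2km_{q-1}/\delta^2\big).$$
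For large $r$ it follows that $\xi_t\le(1-\delta)^{-3r}(1+4r^3/\delta^2)\,km_{q-1}\le e^{4\delta r}km_{q-1}$. □
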